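# One Call per Step: Optimal Dimension-Free Diffusion Inversion of Typical Inputs at the Bayes Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion inversion recovers the latent that the probability flow assigns to a data point. At the Bayes limit each implicit DDIM inversion step is a strongly convex program, but the usual fixed-point solver can diverge on it. We show that these programs need not be solved. We give a randomised scheme that calls the denoiser once per step. Let the data law be any law on $\mathbb R^D$ with finite second moment, and let the input be a noised sample from it. Over a log-SNR range $L$, the scheme with $N\ge40L$ steps recovers the latent with root-mean-square error $O(L\sqrt{\mathcal I}/N)$, where $\mathcal I$ is the mutual information between the clean sample and the input. No smoothness, log-concavity or manifold assumption is made. For normalised data and a fixed noise range, $O(1/\varepsilon)$ calls therefore give error $\varepsilon$ per coordinate in every dimension. The bound also tolerates denoiser error, measured at the queried points. The rate is optimal: in sufficiently high dimension, if the answers carry Gaussian noise of size $e^{-\sqrt D}$, every adaptive randomised algorithm needs $\Omega(L/\varepsilon)$ calls on some bounded law with $\mathcal I\le3D$. In the same oracle model, arbitrary bounded inputs need $\Theta(1/\varepsilon^2)$ calls for bounded data, so the faster rate cannot follow from convexity alone.

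## 1 Introduction

The probability flow of a diffusion model pairs each noised data point with a latent [1, 2]. Many editing and interpolation methods begin by computing that latent, and their cost is counted in network evaluations. Plain DDIM inversion spends one evaluation per step. Exact inversion solves an implicit equation at each step and spends several [3–5].

Verbii [6] showed that, for the Bayes denoiser of any data law, this implicit equation is the optimality condition of a strongly convex program. The same work shows that the program can be stiff: a large posterior covariance makes fixed-point iteration oscillate or diverge. Each step thus has a unique answer, but the cost of inversion is left open. How many denoiser calls does it take to find the latent, if nothing is assumed about the geometry of the data?

Convex optimisation suggests $1/\varepsilon^2$ calls for error $\varepsilon$ per coordinate, the usual dimension-free rate without smoothness. We prove that this is correct for arbitrary inputs. For inputs drawn from the noised data law, the answer is $1/\varepsilon$.

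The gain uses the denoiser's second argument, the noise level. Lowering the declared noise level penalises the posterior much as an implicit step would. It also shrinks the posterior variance, and a Gaussian perturbation of the query cancels that effect on average. A single perturbed call then supplies the stability for which one would otherwise solve the convex program.

**Contributions.**

1. **First-order inversion with one call per step** (Thm. 1). With the Bayes denoiser and a typical input, the error is $O(L\sqrt{\mathcal I}/N)$ for every law with finite second moment and every $N\ge40L$.
2. **A dimension-free stability inequality for one call** (Props. 4 and 5). A randomised call is cocoercive in expectation, up to a defect that is small along typical trajectories. No bound on the Jacobian is used.
3. **A matching lower bound** (Thm. 6). In high dimension, with answers perturbed at scale $e^{-\sqrt D}$, no algorithm improves on this rate in the worst case over laws. This covers higher-order, multistep, adaptive and fixed-point solvers.
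4. **A quadratic gap between typical and arbitrary inputs** (Thm. 8). For bounded data and arbitrary bounded inputs, the optimal dimension-free rate in that model is $N^{-1/2}$. Plain DDIM inversion attains it.

## 2 Related Work

**Inversion solvers.** Iterative solvers for the implicit step are developed in [3–5]. Recent work reschedules the steps [7] or evaluates latent recovery empirically [8]. Our starting point is the potential of Verbii [6], which concerns a single step. We know of no published bound on the calls needed to recover the latent that is independent of both dimension and smoothness.

**Guarantees for sampling.** Most theory for the probability flow concerns the law of the generated sample. Wasserstein bounds are known under weak log-concavity and Lipschitz conditions [9], and total-variation bounds with a step count nearly linear in $D$ [10]. Discretisation error for sampling is bounded through mutual information in [11–13], and our summation of MMSE increments is of the same kind. Xun and Price [14] use random codebooks to show that sampling from approximate scores needs about $\sqrt D$ queries. Our task runs in the opposite direction and asks for the latent of the given input.

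**What is borrowed, and what is new.** Implicit Euler is first-order accurate for nonsmooth convex gradient flows [15], but it requires exact proximal steps. Randomised smoothing of a general convex function has a dimension-dependent cost [16]. Extrapolating with a past evaluation goes back to Popov [17].

Our upper bound uses the I-MMSE identity [18], Talagrand's inequality [19], and the differential identity behind mismatched estimation [20]. Our lower bound uses superposition codes [21], a standard area argument from coding theory, and the classical $1/N$ error of quadrature for Brownian paths. Theorem 8 adapts classical arguments from nonsmooth optimisation [22]. To our knowledge the algorithm, the inequality obtained from Props. 4 and 5, and Thms. 1 and 6 are new.

## 3 Preliminaries and Problem Setup

Let $X\sim\mu$ on $\mathbb R^D$ with $P:=\mathbb E|X|^2<\infty$, and let $Z\sim\mathcal N(0,I_D)$ be independent of $X$. Write $p_s$ for the law of $sX+Z$. In DDPM notation $s=\sqrt{\bar\alpha}/\sigma$ and the state is $z=x/\sigma$. As in [6], we call $\log s$ the log-SNR.

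**The denoiser.** For $y\in\mathbb R^D$ and $t>0$, define
$$
\pi[y,t](dx)=\exp\Big(\langle y,x\rangle-\tfrac t2|x|^2-\phi(y,t)\Big)\mu(dx),\qquad m[y,t]=\int x\,\pi[y,t](dx),
$$
where $\phi$ normalises the measure. Then $m[y,t]$ is the Bayes denoiser at the point $y/t$ and noise variance $1/t$. One evaluation of $m$ is a *call*. The function $\phi$ is smooth and jointly convex.

The density of $\pi[y,t]$ with respect to $\mu$ decreases with $|x-y/t|$, so
$$
\int|x-y/t|^2\,d\pi[y,t]\le\mathbb E|X-y/t|^2. \tag{1}
$$
This growth bound justifies the differentiations under expectations below.

**The flow.** The probability flow is
$$
\dot z(s)=m[sz(s),s^2]. \tag{2}
$$
Its field is smooth, has linear growth, and is the velocity in the continuity equation for $p_s$. Solutions therefore exist for all $s>0$, and $z(s_0)\sim p_{s_0}$ implies $z(s)\sim p_s$ for every $s$. We call an input $z(s_0)\sim p_{s_0}$ *typical*.

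Along a trajectory write $\pi_s=\pi[sz(s),s^2]$ and $m_s=\dot z(s)$. For a typical input, $V(s):=P-\mathbb E|m_s|^2$ is the minimum mean-square error, which is nonincreasing in $s$. The I-MMSE identity [18] states that
$$
\mathcal I(s):=I(X;sX+Z)=\mathbb E\,\mathrm{KL}(\pi_s\|\mu)=\int_0^s rV(r)\,dr. \tag{3}
$$

**The task.** Given $z(s_0)$ and calls to $m$, estimate $z(s_0e^{-L})$. We set
$$
\mathcal I=\mathcal I(s_0),\qquad h=L/N,\qquad \rho=1-e^{-h},\qquad s_k=s_0e^{-kh}\quad(k\in\mathbb Z).
$$
Plain DDIM inversion is the explicit Euler scheme
$$
\hat z_{k+1}=\hat z_k-\rho s_k\,m[s_k\hat z_k,s_k^2]. \tag{4}
$$
The convex program of [6] is the implicit version, with $m$ evaluated at $(s_{k+1}\hat z_{k+1},s_{k+1}^2)$.

## 4 Proposed Method

### 4.1 The scheme and its rate

The scheme keeps a state $\hat z_k$ and a running estimate $c_k$ of the denoised point. Put $\theta=20\rho$.

**Algorithm (jittered inversion).** Set $\hat z_0=z(s_0)$ and $c_0=m[s_0\hat z_0,s_0^2]$. For $k=0,\dots,N-1$:

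1. Put $a_k=(1-\theta)s_k$ and $\tau_k=\frac23\theta a_ks_k$. Draw fresh independent $u\sim\mathrm{Unif}[0,1]$ and $G\sim\mathcal N(0,I_D)$, and put $r=u\tau_k$.
2. Make one call:
$$
g=m\big[\,a_k(\hat z_k-\theta s_kc_k)+rc_k+\sqrt r\,G,\ \ a_k^2+r\,\big].
$$
3. Update
$$
\hat z_{k+1}=\hat z_k-\rho s_k\big(c_k+2u(g-c_k)\big),\qquad c_{k+1}=c_k+\tfrac1{10}u(1-u)(g-c_k).
$$

The query extrapolates the trajectory to the noisier level $a_k$, then takes a stochastic sampling step of random length back towards the data. The jitter $G$ affects the state only through the answer $g$.

**Theorem 1 (One call per step).** *There is a universal constant $C$ with the following property. Let $\mu$ have finite second moment, let the input be typical, and let $N\ge40L$. Then the algorithm makes $N+1$ calls and*
$$
\big(\mathbb E|\hat z_N-z(s_N)|^2\big)^{1/2}\le C\,\frac{L\sqrt{\mathcal I}}{N}.
$$
*Suppose instead that each call $(y,t)$ made by the algorithm returns a vector $\tilde m$ with $\mathbb E\big[t\,|\tilde m-m[y,t]|^2\big]\le\varepsilon_{\rm net}^2$. The errors may depend on the query and the past. Then the bound increases by at most $25L\varepsilon_{\rm net}$.* (Proof: App. A.)

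Here $\varepsilon_{\rm net}$ is the noise-prediction error at the queried points.

The dimension enters only through $\mathcal I$. If $M$ balls of radius $1/s_0$ cover the support, conditioning on the ball gives $\mathcal I\le\log M+\frac12$. On a fixed compact $d$-dimensional manifold this is $d\log s_0+O(1)$ for $s_0\ge1$. Without such structure, we obtain a bound per coordinate.

**Corollary 2 (The Gaussian latent).** *Let $\mathbb E|X|^2\le D$, $s_0\ge2$ and $0<\varepsilon<1$. For a typical input, $z(0)=\lim_{s\downarrow0}z(s)$ exists in $L^2$ and is standard Gaussian. With*
$$
O\big(\varepsilon^{-1}\log(s_0/\varepsilon)\sqrt{\log s_0}\big)
$$
*calls to the Bayes denoiser, the algorithm returns $\hat z$ with $\mathbb E|\hat z-z(0)|^2\le\varepsilon^2D$.*

*Proof.* Since $\mathbb E|\dot z|^2\le D$, the limit exists and $\mathbb E|z(s)-z(0)|^2\le s^2D$. Its law is the limit of $p_s$. Apply Theorem 1 with $s_N=\varepsilon/2$ and $\mathcal I\le\frac D2\log(1+s_0^2)$. ∎

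### 4.2 The posterior moves slowly along a typical trajectory

For $0<a<b$ define
$$
\mathcal E(a,b)=\tfrac baV(a)-V(b).
$$
This is at least $V(a)-V(b)$, and it can only increase when $[a,b]$ is enlarged.

**Proposition 3.** *For a typical input and $0<a<b$,*
$$
\mathbb E\,\mathrm{KL}(\pi_b\|\pi_a)+\frac a2\int_a^b\mathbb E|m_s-m_b|^2ds
=\int_a^b\Big[(s-a)V(s)+\frac a2\big(V(s)-V(b)\big)\Big]ds
\le\frac{a(b-a)}2\,\mathcal E(a,b).
$$
(Proof: App. A.)

Averaged over noise levels, the right side is of second order in the step size. Along the stochastic sampler, the same relative entropy has mean $\mathcal I(b)-\mathcal I(a)$, which is of first order.

### 4.3 One jittered call replaces the convex program

A posterior minimises a free energy over probability measures $\nu$. An implicit step adds a quadratic penalty $\frac r2|\bar\nu-c|^2$ on the mean $\bar\nu$. Changing a call from $(y,t)$ to $(y+rc,t+r)$ adds
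$$
\tfrac r2\int|x-c|^2d\nu=\tfrac r2|\bar\nu-c|^2+\tfrac r2\operatorname{Var}\nu .
$$
The jitter is there to cancel the last term. The next two propositions make this precise.

Fix a posterior $\pi=\pi[y_0,t_0]$, a vector $w$ and $\tau>0$. Define
$$
F_r(y)=\log\int e^{\langle y,x-w\rangle-\frac r2|x-w|^2}\pi(dx),\qquad \Phi_r(y)=\mathbb E\,F_r(y+\sqrt r\,G).
$$
The gradient is the result of a call, recentred at $w$:
$$
\nabla F_r(y)=m[y_0+y+rw,\ t_0+r]-w. \tag{5}
$$

**Proposition 4 (Expected cocoercivity).** *Let $v,\delta\in\mathbb R^D$. Let $u\sim\mathrm{Unif}[0,1]$ be independent of $G$, and put $r=u\tau$ and $\xi=u\nabla F_r(v+r\delta+\sqrt r\,G)$. Then*
$$
\mathbb E\langle 2v+3\tau u\delta,\ \xi\rangle\ \ge\ \tfrac\tau2\,\mathbb E|\xi|^2+\Phi_\tau(v+\tau\delta).
$$

**Proposition 5 (The defect).** *Let $\nu$ have mean $n$, finite second moment and $\mathrm{KL}(\nu\|\pi)<\infty$. For $X'\sim\nu$ independent of $Z$, put*
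$$
\Delta_\tau(\nu)=\mathbb E\big|\mathbb E[X'\mid\sqrt\tau X'+Z]-n\big|^2 .
$$
*Then for every $y$,*
$$
\Phi_\tau(y)\ge\langle y,n-w\rangle-\mathrm{KL}(\nu\|\pi)-\tfrac\tau2|n-w|^2-\tfrac\tau2\Delta_\tau(\nu).
$$
(Proofs: App. A.)

With $\delta=0$, Proposition 4 says that the restoring term $\langle v,\mathbb E\xi\rangle$ controls the second moment of the update, up to the defect $\Phi_\tau$. This is what an explicit step needs for stability, and it is usually derived from a Lipschitz bound. Proposition 5 bounds the defect without any term in $\operatorname{Var}\nu$. Only the part of the variance revealed by a small extra observation remains.

### 4.4 No algorithm is faster

In the lower bounds an algorithm may be randomised and computationally unbounded. It may choose points and noise levels adaptively. It learns about $\mu$ only from its input and from the *noisy oracle*, which returns $m[y,t]$ plus fresh noise $\mathcal N(0,e^{-2\sqrt D}I_D)$. The noise stands in for finite precision.

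Let $\mathcal P_D$ be the class of laws with at most $e^{3D}$ atoms, all of norm at most $4\sqrt D$. Every such law has $\mathcal I\le3D$.

**Theorem 6 (Lower bound).** *Let $N\ge L\ge1$, and let $D$ be sufficiently large in terms of $N$ and $L$. For every algorithm making at most $N$ calls to the noisy oracle, there is $\mu\in\mathcal P_D$ such that, on a typical input $z(e^L)$, its output satisfies*
$$
|\hat z-z(1)|\ge\frac{L\sqrt D}{500\,N}
$$
*with probability at least $0.99$.* (Proof: App. B.)

The hard law is a random tree code. Along the trajectory, the denoiser forgets the levels of the tree one at a time. The latent is a weighted sum of the nodes on one path, and a call reveals at most one of those nodes.

**Corollary 7 (The complexity of inversion).** *Let $L\ge1$ and $0<\varepsilon\le1/1200$, and let $D$ be sufficiently large in terms of them. Consider algorithms that achieve $\mathbb E|\hat z-z(1)|^2\le\varepsilon^2D$ from a typical input $z(e^L)$ for every $\mu\in\mathcal P_D$. The least number of noisy-oracle calls they need is $\Theta(L/\varepsilon)$, with universal constants.*

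*Proof.* For the upper bound use Theorem 1. Its calls have $t\le s_0^2$, so we may take $\varepsilon_{\rm net}=e^L\sqrt D\,e^{-\sqrt D}$, which tends to zero. For the lower bound use Theorem 6 with $N=\lfloor L/(600\varepsilon)\rfloor\ge L$. ∎

### 4.5 Arbitrary inputs cost quadratically more

**Theorem 8.**

*(a) If $|X|\le R$, then for every input plain inversion (4) satisfies*
$$
|\hat z_N-z(s_N)|^2\le6(e^{L/N}-1)\big(|z(s_0)|+s_0R\big)^2 .
$$

*(b) Let $N\ge1$, and let $D$ be sufficiently large in terms of $N$. For every algorithm making at most $N$ calls to the noisy oracle, there is a law with $|X|\le2\sqrt D$ such that, on the input $z(2)=0$, its output satisfies $|\hat z-z(1)|\ge\frac13\sqrt{D/N}$ with probability at least $0.99$.* (Proof: App. B.)

The convexity found in [6] holds at every input. Part (b) shows that no argument valid for every input can give the rate of Theorem 1.

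## 5 Discussion and Conclusion

At the Bayes limit, with bounded data and a fixed noise range, the dimension-free cost of inversion is of order $1/\varepsilon$ calls for typical inputs and $1/\varepsilon^2$ for arbitrary bounded inputs. Both rates are attained with one call per step. The stiffness that obstructs fixed-point solvers does not prevent first-order recovery of the latent.

**Limitations.** Theorem 1 needs accuracy at the queried points, and we do not claim that a small training loss implies this. It controls the latent, not the reconstruction obtained by decoding it, and it does not cover guided fields. The constant from our proof is large, about $10^4$, and we ran no experiments.

The lower bounds take $D$ large for each fixed $N$. They concern denoiser values with exponentially small noise, and do not cover exact real answers or Jacobian queries. We do not know whether a deterministic scheme can attain the rate of Theorem 1.

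## Appendix A. Full Proofs: The Upper Bound

### Proof of Proposition 3

By the definition of $\pi_a$,
$$
\mathrm{KL}(\pi_b\|\pi_a)=\mathrm{KL}(\pi_b\|\mu)-a\langle z(a),m_b\rangle+\tfrac{a^2}2\int|x|^2d\pi_b+\phi(az(a),a^2).
$$
Since $z(s)\sim p_s$, we have $\mathbb E\int|x|^2d\pi_s=P$ and $\mathbb E\langle z(s),m_s\rangle=\mathbb E\langle sX+Z,X\rangle=sP$. Taking $b=a$ in the display gives $\mathbb E\phi(az(a),a^2)=a^2P/2-\mathcal I(a)$. Hence, by (3),
$$
\mathbb E\,\mathrm{KL}(\pi_b\|\pi_a)=\int_a^bsV(s)\,ds+a^2P-a\,\mathbb E\langle z(a),m_b\rangle .
$$
Now $z(a)=z(b)-\int_a^bm_s\,ds$, and
$$
\mathbb E\langle m_s,m_b\rangle=P-\tfrac12\big(V(s)+V(b)+\mathbb E|m_s-m_b|^2\big).
$$
Therefore
$$
\mathbb E\langle z(a),m_b\rangle=aP+\tfrac12\int_a^b\big(V(s)+V(b)+\mathbb E|m_s-m_b|^2\big)ds .
$$
Substitution gives the identity. The inequality follows from $V(s)\le V(a)$. ∎

### Proof of Proposition 4

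Differentiating the definition of $F_r$ gives
$$
\partial_rF_r+\tfrac12\Delta F_r=-\tfrac12|\nabla F_r|^2 .
$$
By (1), these derivatives grow at most quadratically in $y$, uniformly in $r\in[0,\tau]$. Put $\psi(u)=\Phi_{u\tau}(v+u\tau\delta)$. Itô's formula gives
$$
\psi'(u)=\tau\,\mathbb E_G\big[\langle\delta,\nabla F_r\rangle-\tfrac12|\nabla F_r|^2\big],
$$
where $r=u\tau$ and the gradient is evaluated at $v+r\delta+\sqrt rG$.

Jensen's inequality gives $\Phi_r(0)\le\log\mathbb E\,e^{F_r(\sqrt rG)}=0$. Since $\Phi_r$ is convex, it follows that
$$
\psi(u)\le\langle v+r\delta,\nabla\Phi_r(v+r\delta)\rangle=\mathbb E_G\langle v+r\delta,\nabla F_r\rangle .
$$
Consequently
$$
\psi(1)=\int_0^1(2u\psi+u^2\psi')\,du\le\mathbb E\Big[2\langle v+u\tau\delta,\xi\rangle+\tau u\langle\delta,\xi\rangle-\tfrac\tau2|\xi|^2\Big].
$$
Rearranging proves the claim. ∎

### Proof of Proposition 5

Let $Y=\sqrt\tau(X'-n)+Z$. Its density relative to the standard Gaussian is $e^H$, where
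$$
H(y)=\log\int e^{\sqrt\tau\langle y,x-n\rangle-\frac\tau2|x-n|^2}\nu(dx).
$$
Let $\nu_Y$ be the law of $X'$ given $Y$, and let $n_Y$ be its mean. Then $\nabla H(Y)=\sqrt\tau(n_Y-n)$, so $\mathbb E|\nabla H(Y)|^2=\tau\Delta_\tau(\nu)$.

Talagrand's inequality [19] states that $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\|\gamma)$ for the standard Gaussian $\gamma$. It provides a coupling of $Y$ with $G\sim\gamma$ such that $\mathbb E|Y-G|^2\le2\,\mathbb EH(Y)$.

Under this coupling, the Gibbs variational principle gives
$$
F_\tau(y+\sqrt\tau G)\ge\langle y+\sqrt\tau G,n_Y-w\rangle-\tfrac\tau2\int|x-w|^2d\nu_Y-\mathrm{KL}(\nu_Y\|\pi).
$$
The measures $\nu_Y$ average to $\nu$. Writing $\operatorname{Var}\nu=\int|x-n|^2d\nu$, we get
$$
\mathbb E\int|x-w|^2d\nu_Y=\operatorname{Var}\nu+|n-w|^2,
$$
$$
\mathbb E\,\mathrm{KL}(\nu_Y\|\pi)=\mathrm{KL}(\nu\|\pi)+\mathbb E\langle Y,\nabla H(Y)\rangle-\tfrac\tau2\operatorname{Var}\nu-\mathbb EH(Y).
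$$
The variances cancel, leaving
$$
\Phi_\tau(y)\ge\langle y,n-w\rangle-\mathrm{KL}(\nu\|\pi)-\tfrac\tau2|n-w|^2+\mathbb E\langle G-Y,\nabla H(Y)\rangle+\mathbb EH(Y).
$$
Finally,
$$
\mathbb E\langle G-Y,\nabla H(Y)\rangle\ge-\tfrac12\mathbb E|G-Y|^2-\tfrac12\mathbb E|\nabla H(Y)|^2\ge-\mathbb EH(Y)-\tfrac\tau2\Delta_\tau(\nu).\qquad∎
$$

### Proof of Theorem 1

We have $\rho\le h\le1/40$, so $\theta\le1/2$.

**Step 1: estimates along the true trajectory.** Let $w_k$ be the average of $m_s$ over $[s_{k+1},s_k]$, and let $w_k+\eta_k$ be its average over $[a_k,s_k]$. Put $w_{-1}=m_{s_0}$. Then
$$
z(s_{k+1})=z(s_k)-\rho s_kw_k,\qquad z(a_k)=z(s_k)-\theta s_k(w_k+\eta_k). \tag{6}
$$
Define also
$$
\Gamma_k=\frac1{\rho s_k}\int_{s_{k+1}}^{s_k}\Big[\mathrm{KL}(\pi_s\|\pi_{a_k})+\tfrac{\tau_k}2|m_s-w_k|^2+\tfrac{\tau_k}2\Delta_{\tau_k}(\pi_s)\Big]ds .
$$
All of these are functions of the input alone.

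Put $\mathcal E_k=\mathcal E(s_{k+30},s_{k-30})$. Since $-\log(1-\theta)\le\frac32\theta\le30h$, the interval $[s_{k+30},s_{k-30}]$ contains $a_k$. It also contains $s_{k-1}$ and $\sqrt{s_k^2+\tau_k}$. We claim that
$$
\mathbb E|\eta_k|^2\le4\mathcal E_k,\qquad \mathbb E|w_k-w_{k-1}|^2\le8\mathcal E_k,\qquad \mathbb E\Gamma_k\le2\tau_k\mathcal E_k. \tag{7}
$$

By Proposition 3 and Jensen's inequality, both $w_k$ and $w_k+\eta_k$ have mean-square distance at most $\mathcal E_k$ from $m_{s_k}$. This proves the first bound, and the second for $k=0$.

For $k\ge1$, the same argument gives $\mathbb E|w_{k-1}-m_{s_{k-1}}|^2\le\mathcal E_k$. The interval $[s_{k+1},s_{k-1}]$ is at most three times as long as $[s_{k+1},s_k]$, so Proposition 3 on it gives $\mathbb E|w_k-m_{s_{k-1}}|^2\le3\mathcal E_k$. The second bound follows.

For the third bound, consider the three terms of $\Gamma_k$.

- We have $0<a_k(s-a_k)\le\frac32\tau_k$, so the relative entropy has mean at most $\frac34\tau_k\mathcal E_k$.
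- The average of $|m_s-w_k|^2$ is at most that of $|m_s-m_{s_k}|^2$, which has mean at most $\mathcal E_k$.
- Precisions of independent Gaussian observations add. Hence $\mathbb E\Delta_{\tau_k}(\pi_s)=V(s)-V(\sqrt{s^2+\tau_k})\le\mathcal E_k$.

This proves (7).

Next let $\Sigma=\sum_{k\ge0}s_k^2V(s_k)$. By (3) and monotonicity of $V$, we have $\mathcal I\ge\frac12(1-e^{-2h})\Sigma$. Since $\mathcal E_k=e^{60h}V(s_{k+30})-V(s_{k-30})$, shifting indices gives
$$
\sum_{k\ge0}s_k^2\mathcal E_k\le(e^{120h}-e^{-60h})\Sigma\le C_1\mathcal I, \tag{8}
$$
where $C_1$ is universal because $h\le1/40$.

**Step 2: one step of the algorithm.** Condition on the input and on everything before step $k$. In this step $\mathbb E$ averages over $(u,G)$ only. We drop the index $k$ and write
$$
e=\hat z_k-z(s_k),\qquad \delta=c_k-w_k,\qquad \xi=u(g-w_k),\qquad \lambda=\rho\theta s^2 .
$$
Thus $\rho^2s^2=\lambda/20$ and $\theta^2s^2=20\lambda$.

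Use Section 4.3 with $\pi=\pi_{a_k}$, $w=w_k$ and $\tau=\tau_k$. By (5) and (6),
$$
g-w=\nabla F_r(v+r\delta+\sqrt rG),\qquad v=ae+\tfrac32\tau(\eta-\delta).
$$
Apply Proposition 5 with $\nu=\pi_{s'}$ and average over $s'\in[s_{k+1},s_k]$. The linear term averages to zero by the definition of $w_k$. Hence $\Phi_\tau(y)\ge-\Gamma$ for every $y$. Proposition 4, multiplied by $2\rho s/a=4\lambda/(3\tau)$, now gives
$$
4\rho s\,\mathbb E\langle e,\xi\rangle\ge\lambda\,\mathbb E\Big[4(1-u)\langle\delta,\xi\rangle-4\langle\eta,\xi\rangle+\tfrac23|\xi|^2\Big]-\frac{4\lambda\Gamma}{3\tau}. \tag{9}
$$

The two updates can be written as
$$
e_{k+1}=e-\rho s\big((1-2u)\delta+2\xi\big),\qquad c_{k+1}-w=\delta+\tfrac1{10}(1-u)(\xi-u\delta).
$$
For the first, use $\mathbb E(1-2u)=0$, $\mathbb E(1-2u)^2=\frac13$ and $|x+2y|^2\le5|x|^2+5|y|^2$. This gives
$$
\mathbb E|e_{k+1}|^2\le|e|^2-4\rho s\,\mathbb E\langle e,\xi\rangle+\lambda\big(\tfrac1{12}|\delta|^2+\tfrac14\mathbb E|\xi|^2\big).
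$$
For the second, use $\mathbb E\,u(1-u)=\frac16$, $\mathbb E\,u^2(1-u)^2=\frac1{30}$ and $|x-y|^2\le\frac54|x|^2+5|y|^2$. This gives
$$
20\lambda\,\mathbb E|c_{k+1}-w|^2\le\lambda\Big[\big(20-\tfrac23+\tfrac1{30}\big)|\delta|^2+4\,\mathbb E(1-u)\langle\delta,\xi\rangle+\tfrac14\mathbb E|\xi|^2\Big].
$$
Add these two inequalities and apply (9). The terms in $\langle\delta,\xi\rangle$ cancel. The remaining terms in $\xi$ are $\lambda\,\mathbb E[4\langle\eta,\xi\rangle-\frac16|\xi|^2]\le24\lambda|\eta|^2$. Therefore
$$
\mathbb E\big[|e_{k+1}|^2+20\lambda|c_{k+1}-w_k|^2\big]\le|e_k|^2+\lambda\Big[\tfrac{39}2|\delta|^2+24|\eta|^2+\frac{4\Gamma}{3\tau}\Big]. \tag{10}
$$

**Step 3: summation.** Let
$$
\mathcal L_k=|e_k|^2+\theta^2s_k^2|c_k-w_{k-1}|^2 .
$$
Young's inequality gives
$$
\tfrac{39}2|\delta|^2\le20|c_k-w_{k-1}|^2+780|w_k-w_{k-1}|^2 .
$$
Insert this in (10), take full expectations, and use (7) and $s_{k+1}\le s_k$. We obtain
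$$
\mathbb E\mathcal L_{k+1}\le\mathbb E\mathcal L_k+B_k,\qquad B_k:=6400\,\rho\theta s_k^2\mathcal E_k .
$$
By (8), $\sum_kB_k\le C^2h^2\mathcal I$ for a universal $C$. Since $\mathcal L_0=0$, the first claim follows.

**Step 4: inexact answers.** Inequality (10) holds from any current state. An error $\zeta$ in the answer moves the pair $\big(e_{k+1},\theta s_{k+1}(c_{k+1}-w_k)\big)$ by at most
$$
(2\rho+\theta/40)\,s_k|\zeta|=\tfrac52\rho s_k|\zeta| .
$$
The call has $t\ge a_k^2\ge s_k^2/4$, so this displacement has $L^2$ norm at most $5\rho\varepsilon_{\rm net}$. With $A_k=(\mathbb E\mathcal L_k)^{1/2}$, Minkowski's inequality gives
$$
A_{k+1}\le(A_k^2+B_k)^{1/2}+5\rho\varepsilon_{\rm net},\qquad A_0\le20\rho\varepsilon_{\rm net}.
$$
By induction, $A_N\le(\sum_kB_k)^{1/2}+(5N+20)\rho\varepsilon_{\rm net}$. The last term is at most $25L\varepsilon_{\rm net}$. ∎

## Appendix B. Full Proofs: Lower Bounds and Arbitrary Inputs

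Asymptotic notation refers to $D\to\infty$ with $N$ and $L$ fixed, and is uniform over algorithms. "With high probability" means with probability $1-o(1)$.

### Proof of Theorem 6

**The random law.** Put
$$
S=e^L,\qquad K=4N,\qquad \bar h=\frac L{K+1}\le\frac14,\qquad b_j=e^{j\bar h}\quad(0\le j\le K+1).
$$
For $0\le j\le K$ put $q_j=(b_j^{-2}-b_K^{-2})/L$. For $1\le j\le K$ put
$$
d_j=q_{j-1}-q_j,\qquad R_j=\frac12\log\frac{1+b_j^2q_{j-1}}{1+b_j^2q_j},\qquad M_j=\lceil e^{R_jD}\rceil .
$$
Let $j(s)$ count the indices $j\in\{1,\dots,K\}$ with $b_j<s$, and put $q(s)=q_{j(s)}$. Then $q\le1$, and $s^2q(s)\le e^{2\bar h}/L\le2/L$ on $[1,S]$. Integrating interval by interval gives
$$
\sum_{j=1}^KR_j=\int_0^S\frac{sq(s)}{1+s^2q(s)}\,ds\le\frac52. \tag{11}
$$

Build a tree $T$ of depth $K$ in which each node of depth $j-1$ has $M_j$ children. Each edge of level $j$ carries two labels, all mutually independent:

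- a vector with law $\mathcal N(0,d_jI_D)$;
- a weight $e^\ell$, where $\ell$ has density proportional to $e^{-\ell}$ on $[0,\Lambda]$ and $\Lambda=D^{3/4}$.

Choose a path $\alpha$ from the root by picking each child with probability proportional to its weight. Let $U_j$ be the sum of the first $j$ vectors on the path. The data law $\mu_T$ is the law of $X=U_K$ given $T$, and the input is $z(S)=SX+Z$. The edge vectors are independent of the weights and of $\alpha$.

For large $D$ the tree has at most $e^{3D}$ nodes. Each node sum is a centred Gaussian with covariance at most $I_D$. By Gaussian concentration, all node sums have norm at most $4\sqrt D$ with high probability. Call this event $\mathcal G$; on it, $\mu_T\in\mathcal P_D$. The same tail bound shows that the largest node norm has fourth moment $O(D^2)$.

**Step 1: the trajectory stays on the path $\alpha$.** Given $z$, decode a path greedily. At a node with sum $U$, let $z^\perp$ be the component of $z$ orthogonal to $U$. Choose the child whose edge vector has the largest cosine with $z^\perp$. Write $\hat U_j(z)$ for the decoded partial sums.

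Take $z=sX+Z$ and consider the true node of depth $j-1$. By the law of large numbers, $|z^\perp|^2/D\to1+s^2q_{j-1}$, and the cosine of the true edge tends to $\varrho_j(s)>0$, where
$$
\varrho_j(s)^2=\frac{s^2d_j}{1+s^2q_{j-1}} .
$$
This increases strictly with $s$, and $1-\varrho_j(b_j)^2=e^{-2R_j}$.

The sibling vectors are isotropic and independent of $z^\perp$. By the spherical cap bound, each has cosine at least $\varrho\in(0,1)$ with probability at most $(1-\varrho^2)^{(D-1)/2}$. So for any fixed $\varrho>\varrho_j(b_j)$, all sibling cosines are below $\varrho$ with high probability.

Fix $s_*\in(b_j,S]$. For $s\ge s_*$, each of the first $j$ true edges therefore wins by a margin bounded below in terms of $s_*$. When $|z^\perp|\ge\sqrt D/2$, moving $z$ by $\kappa\sqrt D$ changes each cosine by at most $4\kappa$. Hence there is $\kappa>0$ with the following property. For each fixed $s\in[s_*,S]$, with high probability the first $j$ decisions are correct throughout the ball of radius $\kappa\sqrt D$ about $sX+Z$.

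The pair $(T,z(s))$ has the same law as $(T,sX+Z)$. So with high probability these decisions are constant on the corresponding ball about $z(s)$. On $\mathcal G$ the trajectory has speed at most $4\sqrt D$. A union bound over a finite grid from $s_*$ to $S$, of mesh at most $\kappa/4$, shows that the decisions at $z(s_*)$ equal those at $z(S)$. The latter are correct. Thus, for each fixed $s\in[1,S]$,
$$
\hat U_{j(s)}(z(s))=U_{j(s)}\quad\text{with high probability.} \tag{12}
$$

**Step 2: the latent.** Consider the estimator
$$
\hat m_s(z)=\frac{\hat U_{j(s)}(z)+sq(s)z}{1+s^2q(s)}
$$
of $X$ from $sX+Z$. With $U_{j(s)}$ in place of $\hat U_{j(s)}$, its mean-square error, averaged over $T$, is exactly $Dq(s)/(1+s^2q(s))$. Decoding errors change this by $o(D)$, by Step 1 and the fourth-moment bound.

The excess error of any estimator is its mean-square distance from the Bayes denoiser. So (3), (11) and dominated convergence give
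$$
\int_0^Ss\,\mathbb E|\hat m_s(z(s))-m_s|^2ds=D\sum_jR_j-I(\alpha;SX+Z\mid T)+o(D).
$$
At level $S$ the whole path is decoded with high probability. Each edge of level $j$ is chosen with probability at most $e^\Lambda/M_j$. Fano's inequality therefore gives
$$
I(\alpha;SX+Z\mid T)\ge\sum_j(\log M_j-\Lambda)-o(D)\ge D\sum_jR_j-o(D).
$$
Hence the integral is $o(D)$. Together with (12), this yields
$$
\dot z(s)=\frac{U_{j(s)}+sq(s)z(s)}{1+s^2q(s)}+\mathrm{err}(s),\qquad \mathbb E\int_1^S|\mathrm{err}(s)|\,ds=o(\sqrt D).
$$

The integrating factor $A(s)=\exp\big(-\int_1^s\frac{rq(r)}{1+r^2q(r)}dr\big)$ lies in $[e^{-2},1]$. So, in probability,
$$
z(1)=z^\sharp+o(\sqrt D),\qquad z^\sharp=A(S)z(S)-\sum_{j=1}^K\beta_jU_j, \tag{13}
$$
where
$$
\beta_j=\int_{b_j}^{b_{j+1}}\frac{A(s)\,ds}{1+s^2q_j}\ge\frac{\bar h\,b_j}{3e^2}.
$$

**Step 3: each call reveals at most one $U_j$.** Let $\mathcal O$ consist of $\alpha$, all labels off the path, the algorithm's coins and the oracle noises. Group the leaves by the number $j$ of edges they share with $\alpha$. This writes
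$$
\mu_T=\sum_{j=0}^K\omega_j\mu_j,
$$
where $\mu_j$ is the translate by $U_j$ of a probability measure determined by $\mathcal O$.

Let $\ell_j$ be the log-weight of the $j$-th path edge, and let $\Sigma_j$ be the total weight of its siblings. Condition on $\mathcal O$, all edge vectors and $Z$. By Bayes' rule, the $\ell_j$ are then independent, with densities proportional to $1/(e^\ell+\Sigma_j)$ on $[0,\Lambda]$. For large $D$ we have $\Sigma_j\ge M_j-1\ge e^\Lambda$, so these densities are at most $2/\Lambda$.

For $i<j$, the ratio $\omega_j/\omega_i$ equals $e^{\ell_{i+1}}$ times a factor that does not involve $\ell_{i+1}$. At any fixed query, the same is true of the ratio of the posterior masses of the two groups. Call a query *tied* if two groups have posterior masses within a factor $e^{2\sqrt D}$ of each other. A query determined by the conditioning is tied with probability $O(K^2\sqrt D/\Lambda)=o(1)$.

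For $J=(j_1,\dots,j_N)\in\{0,\dots,K\}^N$, define the *$J$-run* by answering the $n$-th call with the denoiser of $\mu_{j_n}$ plus the oracle noise. Its queries and output are functions of $\mathcal O$, the input and $U_{j_1},\dots,U_{j_N}$. The number of $J$-runs does not depend on $D$. So with high probability no query of any $J$-run is tied.

The *ideal run* answers each call with the denoiser of the group of largest posterior mass, plus the oracle noise. It always coincides with one of the $J$-runs.

On $\mathcal G$, at an untied query, the true and ideal denoisers differ by at most $8K\sqrt D\,e^{-2\sqrt D}$. After the oracle noise is added, the two answers are within total variation $8K\sqrt D\,e^{-\sqrt D}=o(1)$. Couple the real and ideal runs call by call, with the same tree, path, input and coins. With high probability, the real output is then the output of some $J$-run.

**Step 4: every $J$-run fails.** Fix $J$. Among the $2N$ odd indices in $\{1,\dots,K-1\}$, choose $N$ that do not occur in $J$. Condition on $\mathcal O$, on $Z$, and on $U_i$ for every index that was not chosen. This includes $U_K$, so it fixes the input and the output of the $J$-run.

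The sequence $(U_j)$ is a Gaussian random walk, and the chosen indices are not adjacent. So the chosen $U_j$ are conditionally independent isotropic Gaussians, with variance per coordinate
$$
\frac{d_jd_{j+1}}{d_j+d_{j+1}}\ge\frac{d_{j+1}}2=\frac{1-e^{-2\bar h}}{2Lb_j^2}\ge\frac{\bar h}{2Lb_j^2}.
$$
Hence $z^\sharp$ is conditionally Gaussian with covariance $\varsigma^2I_D$. Since $\bar h\ge L/(5N)$,
$$
\varsigma^2\ge\frac{N\bar h^3}{18e^4L}\ge\frac{L^2}{2250\,e^4N^2}.
$$
Among balls of a given radius, a Gaussian gives the most mass to the one centred at its mean. So the output is within $\varsigma\sqrt{D/2}$ of $z^\sharp$ with probability at most $\mathbb P(\chi_D^2\le D/2)=o(1)$. Moreover, $\varsigma/\sqrt2\ge L/(496N)$.

Take a union bound over $J$ and use (13). With high probability $\mathcal G$ holds and the real output is at distance at least $L\sqrt D/(500N)$ from $z(1)$. By averaging over $T$, for large $D$ some tree in $\mathcal G$ makes this happen with probability at least $0.99$. ∎

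### Proof of Theorem 8

**(a)** Put $B=|z(s_0)|+s_0R$ and $g_k=m[s_k\hat z_k,s_k^2]$. For $s\in[s_{k+1},s_k]$ let
$$
e(s)=\hat z_k-(s_k-s)g_k-z(s),
$$
so that $\dot e=g_k-m_s$. The gradient of $\phi$ in $(y,t)$ is monotone, and $\partial_t\phi\in[-R^2/2,0]$. Therefore
$$
\langle s_k\hat z_k-sz(s),\,g_k-m_s\rangle\ge-\tfrac12(s_k^2-s^2)R^2\ge-\rho s_kBR .
$$
We also have
$$
s_k\hat z_k-sz(s)=s\,e(s)+(s_k-s)(\hat z_k+sg_k),\qquad|\hat z_k+sg_k|\le B,\qquad|g_k-m_s|\le2R .
$$
It follows that $s\langle e,\dot e\rangle\ge-3\rho s_kBR$, and so $\langle e,\dot e\rangle\ge-3(e^h-1)BR$. Integrating from $s_N$ to $s_0$, with $e(s_0)=0$, gives
$$
|e(s_N)|^2\le6(e^h-1)BRs_0\le6(e^h-1)B^2 .
$$

**(b)** Let $\mu$ have $K=2N$ independent standard Gaussian atoms $x_j$. Give them weights proportional to $e^{\ell_j}$, where the $\ell_j$ are independent of the atoms and of each other, and uniform on $[0,D^{3/4}]$. With high probability all atoms have norm at most $2\sqrt D$.

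Let $\nu$ be the uniform measure on the atoms, with mean $\bar x$. Put $\tilde z(s)=(s-2)\bar x$ and $\tilde\pi_s=\pi[s\tilde z(s),s^2]$. The Gram matrix of the atoms is $DI_K+o(D)$ in probability. So the log-masses of $\tilde\pi_s$ differ by $o(D)$, uniformly on $[1,2]$, and $\mathrm{KL}(\nu\|\tilde\pi_s)=o(D)$.

Integrating $\log(d\pi_s/d\tilde\pi_s)$ against $\pi_s-\nu$ gives
$$
s\langle z-\tilde z,\,m_s-\bar x\rangle=\mathrm{KL}(\pi_s\|\tilde\pi_s)+\mathrm{KL}(\nu\|\pi_s)-\mathrm{KL}(\nu\|\tilde\pi_s)\ge-o(D).
$$
The left side is $\frac s2\frac d{ds}|z-\tilde z|^2$, and $z(2)=\tilde z(2)=0$. Hence $z(1)=-\bar x+o(\sqrt D)$ in probability.

Now repeat Step 3 of the previous proof, with single atoms as the groups. At a fixed query, the log-ratio of two posterior masses is $\ell_j-\ell_i$ plus a term free of the weights, so ties have probability $o(1)$. With high probability, the real output is therefore that of one of $K^N$ runs, each of which depends on at most $N$ specified atoms and on independent randomness.

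Given those atoms, $\bar x$ is an isotropic Gaussian with variance at least $N/K^2=1/(4N)$ per coordinate. As in Step 4, with high probability every such run misses $-\bar x$ by at least $\sqrt{D/(8N)}$. Since $\sqrt8<3$, averaging over $\mu$ completes the proof. ∎
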